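# On the Secrecy Capacity of Beampointing Channels with Long Block Memory and a Mobile Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A narrow beam protects a message only until the eavesdropper finds it. This paper studies beampointing channels in which an eavesdropper observes $m$ of $K$ directions and moves according to what she has heard, while the base station does not know her current position. We determine the secrecy capacity in the limit where the user's direction stays fixed for many of her moves. For the binary beampointing channel with feedback and a per-symbol cost constraint, the limit is a single-letter maximization over input laws that reveal nothing further about the user's direction. We evaluate it in closed form for a single-beam transmitter, where it equals $0.519$ bit for $m=1$ and $K\ge5$. For a Gaussian model with orthogonal beams, equal receiver noise levels, independent echo noise and a silent eavesdropper, the limit is the concave envelope, in the power $P$, of $\max_{m<\nu\le K}(1-m/\nu)\log(1+P/\nu)$. In both models it is optimal to hide the user among decoy directions. In the binary model, decoys become unnecessary when the base station can sense a slowly moving eavesdropper.

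## I. Introduction

Millimeter-wave links use narrow beams to overcome pathloss. A base station (BS) can locate its user from backscatter while it transmits, an instance of joint communication and sensing (JCAS). Narrow beams are also expected to provide confidentiality, since a receiver outside the beam hears almost nothing.

Li, Chen, Li and Caire [1] examined this expectation on the binary beampointing (BBP) channel of [2]. In their model, the user and the eavesdropper occupy independent uniform directions that stay fixed during a block. They give inner and outer bounds on the secrecy capacity and observe numerically that longer blocks narrow the gap. Their scheme eventually illuminates only the user's direction.

Long blocks, however, also give the eavesdropper time to search. Once she has moved into the beam, she receives what the user receives. The BS must therefore exploit the direction it has sensed without disclosing it. We ask how much secrecy beampointing provides when both sides can search.

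The wiretap channel [3] has been studied with chosen observations [4], with feedback and sensing [5], [6], and with adversarial actions that the legitimate parties can learn [7]. In 1-2-1 networks, secrecy comes from spreading a message over several paths to the destination [8], whereas here only one direction reaches the user. Closest in spirit are Chang and Bloch [9] and Guo and Bloch [10], who study how adaptive transmission leaks a hidden state. Their adversary estimates the state but does not use the estimate to change her own channel. To our knowledge, no capacity result was known for beampointing channels with an eavesdropper who does.

*Contributions.* (i) For an eavesdropper whose current position is unknown to the BS, we determine the long-block secrecy capacity of the BBP channel and of a Gaussian counterpart. The answer does not depend on how slowly she moves. (ii) We evaluate both limits. In the Gaussian model with $m=1$, secrecy costs a factor of four in power at low SNR. At high SNR, given enough directions, it costs only $\log\log P+O(1)$ bits. (iii) For the binary model, we bound the block length at which mobility starts to matter and show that sensing a slow eavesdropper removes the loss.

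Non-revealing strategies, and the idea that an informed player has only a bounded amount of information to disclose, come from Aumann and Maschler's theory of repeated games [11]. Forced exploration is standard in online learning [12]. We also use wiretap coding by inverting an extractor [13] and the fact that good codes have nearly Gaussian outputs [14]. Unlike artificial noise [15], the decoys do not jam the eavesdropper. They keep her from learning where to listen.

*Organization.* Section II gives the model and two lemmas. Section III contains the main results, Section IV gives numerical examples, and Section V concludes.

*Notations.* Let $[K]=\{1,\dots,K\}$. For a vector $x$, $x(s)$ is a coordinate and $x(T)$ is the subvector indexed by $T$. We write $H$, $H_2$ and $h$ for entropy, binary entropy and differential entropy. Logarithms are to base 2, except $\ln$. Distances between laws are in total variation.

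## II. System Model

There are $K$ directions and $n=\ell L$ channel uses, divided into $\ell$ blocks of length $L$. The user's direction $S_i$ is constant in block $i$, known to the user, and i.i.d. uniform on $[K]$ across blocks.

Fix $1\le m<K$ and let $\mathcal T$ be the family of $m$-subsets of $[K]$. Each block is divided into *epochs* of $d$ channel uses, where $d$ divides $L$. At time $t$ the eavesdropper observes a set $T_t\in\mathcal T$, which she may change at the start of each epoch. Her *strategy* is a randomized rule for choosing this set from her past positions and outputs. It may depend on the code. Her complete view is $E=(T_t,Z_t)_{t\le n}$.

**Binary model.** For an integer $B\ge1$, the input lies in $\mathcal X_B=\{x\in\{0,1\}^K:\sum_s x(s)\le B\}$. In block $i$,
$$Y_t=X_t(S_i),\qquad Z_t=X_t(T_t).$$
The BS receives $Y_t$ with unit delay. The eavesdropper is *hidden* if the BS learns her positions and outputs only after each epoch ends, or never. She is *tracked* if the BS receives $Z_t$ with unit delay. For $d=1$, a tracked eavesdropper is also hidden. The model of [1] has $m=1$ and a tracked eavesdropper whose direction is drawn uniformly once per block.

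**Gaussian model.** The input lies in $\mathbb C^K$ and satisfies $\frac1n\sum_t\mathbb E\|X_t\|^2\le P$. The outputs are $X_t(S_i)$ and $X_t(T_t)$, with independent $\mathcal{CN}(0,1)$ noise added to each coordinate. With unit delay, the BS receives an echo equal to $X_t(S_i)$ plus independent Gaussian noise of any fixed variance. The eavesdropper is silent: the BS receives nothing from her. Gaussian beampointing without secrecy was considered in [16].

The eavesdropper is hidden unless stated otherwise.

### A. Definitions

A code consists of a causal stochastic encoder, which maps a uniform message $W\in\mathcal W$ and the feedback to inputs, and a decoder $\hat W(Y^n,S^\ell)$.

**Definition 1.** A rate $R$ is achievable if there is a sequence of codes with $\log|\mathcal W|\ge nR$ such that $\mathbb P(\hat W\ne W)\to0$ and $\frac1nI(W;E)\to0$ as $\ell\to\infty$, uniformly over the eavesdropper's strategies. The secrecy capacity $C_s$ is the supremum of achievable rates.

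**Definition 2.** A law $p(s,x)$ on $[K]\times\mathcal X_B$ is *non-revealing* if $I(S;X(T))=0$ for every $T\in\mathcal T$. Define
$$V=\max_{p\text{ non-revealing}}\ \min_{T\in\mathcal T}\ H\big(X(S)\mid X(T),S\big).\tag{1}$$

The marginal $p(s)$ in (1) need not be uniform. It describes the uncertainty that the BS chooses to leave to the eavesdropper.

Let $c_b(u)=H_2(\min\{u,\frac12\})$ and $c_g(u)=\log(1+u)$. Both are concave and nondecreasing on $[0,\infty)$. For either function $c$, put
$$\Gamma(u)=\max_{m<\nu\le K}\Big(1-\frac m\nu\Big)\,c\Big(\frac u\nu\Big),\tag{2}$$
where $\nu$ is an integer. We write $\Gamma_b$ and $\Gamma_g$ for the two cases, and $\hat\Gamma_g$ for the least concave majorant of $\Gamma_g$ on $[0,\infty)$.

### B. Preliminary Results

The first lemma tells the eavesdropper where to listen once she knows how the input cost is spread over the directions.

**Lemma 1.** *Let $b_1,\dots,b_K\ge0$ have sum $b$. There is a random set $T\in\mathcal T$ such that $\mathbb P(s\notin T)\,c(b_s)\le\Gamma(b)$ for all $s$.*

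*Proof.* Assume $b>0$. Let $A=\{s:c(b_s)>\Gamma(b)\}$ and $\nu=|A|$. Set $\sigma_s=1-\Gamma(b)/c(b_s)$ on $A$ and $\sigma_s=0$ elsewhere. Then $\sum_s\sigma_s\le m$. This is clear if $\nu\le m$. Otherwise it follows from
$$\sum_{s\in A}\frac1{c(b_s)}\ge\frac{\nu^2}{\sum_{s\in A}c(b_s)}\ge\frac{\nu}{c(b/\nu)}\ge\frac{\nu-m}{\Gamma(b)}.$$
Increase the $\sigma_s$ within $[0,1]$ until they sum to $m$. The resulting vector is a convex combination of indicators of $m$-sets, and this combination defines $T$. ∎

The second lemma reduces coding to a single block. A *block scheme* consists of:

- a variable $U$ on a finite set, drawn before the block;
- a randomized rule that generates $L$ admissible inputs from $U$ and the user's feedback, with total energy at most $LP$ in the Gaussian model;
- an estimate $\hat U$ computed by the user.

For $L\ge K$, a rate $R_0>0$ independent of $L$ is achievable without alignment or secrecy. In the binary model the BS repeats each bit in every direction in turn. In the Gaussian model it sends the same codeword in all directions.

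**Lemma 2.** *Let $L\ge K$. Suppose a block scheme has $H(U|\hat U)\le\beta$, and $H(U|E)\ge\alpha$ for every single-block strategy. Then*
$$C_s\ge\frac{\alpha-\beta}{L+\beta/R_0}.$$

*Proof.* We use the existence of strong extractors [17, Ch. 6]. For all $k\le N$ and $\eta>0$, there is a function $\mathrm{Ext}$ of an $N$-bit string and an independent uniform seed $D$ of $O(\log(N/\eta))$ bits, with $k-2\log(1/\eta)-O(1)$ output bits. Its output and seed are jointly within $\eta$ of uniform whenever no input string has probability above $2^{-k}$.

Assume $\alpha>\beta$ and fix a small $\gamma>0$. Consider first an ideal experiment that runs the scheme on i.i.d. variables $U_1,\dots,U_\ell$. Let $E^i$ be the view after $i$ blocks. Block $i$ depends on the past only through $E^{i-1}$, so
$$\mathbb P(u^\ell\mid E^\ell)=\prod_i\mathbb P(u_i\mid E^i).$$
Given $(U^{i-1},E^{i-1})$, the variable $-\log\mathbb P(U_i|E^i)$ has mean at least $\alpha$. Its second moment is bounded in terms of the alphabet of $U$. By Chebyshev's inequality for martingales, $\mathbb P(U^\ell|E^\ell)\le2^{-\ell(\alpha-\gamma)}$ with probability $1-o(1)$, uniformly over strategies.

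By the Slepian–Wolf theorem [18], there is an index $G(U^\ell)$ of at most $\ell(\beta+\gamma)$ bits with which the user recovers $U^\ell$ with vanishing error. The event $\mathbb P(G|E^\ell)<2^{-\ell(\beta+2\gamma)}$ has probability at most $2^{-\ell\gamma}$. Hence, with probability $1-o(1)$,
$$\mathbb P(U^\ell\mid E^\ell,G)\le2^{-\ell(\alpha-\beta-3\gamma)}.$$
Outside a set of $(E^\ell,G)$ of vanishing probability, the posterior of $U^\ell$ is therefore within $o(1)$ of a law whose atoms are at most twice this bound.

Apply an extractor with $\eta=1/\ell$ to obtain $W=\mathrm{Ext}(U^\ell,D)$ of $\lfloor\ell(\alpha-\beta-4\gamma)\rfloor$ bits. Up to distance $o(1)$, $W$ is uniform and independent of $(E^\ell,G,D)$. After the $\ell$ blocks, the BS sends $(G,D)$ unprotected at rate $R_0$. The user can then compute $W$. The eavesdropper's final view is a randomized function of $(E^\ell,G,D)$.

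The actual encoder receives a uniform $W$ and draws $(U^\ell,D)$ from its ideal conditional law given $W$, or arbitrarily if that law is undefined. This changes the law of the whole experiment by $o(1)$. Thus the error probability vanishes, and $I(W;E)=o(n)$ by continuity of entropy. Letting $\gamma\to0$ gives the stated rate. ∎

## III. Main Results

**Theorem 1.** *Fix $K$, $m$ and the cost $B$ or $P$. As $L/d\to\infty$,*

*(a) $C_s\to V$ in the binary model with a hidden eavesdropper;*

*(b) $C_s\to\hat\Gamma_g(P)$ in the Gaussian model.*

Theorem 1 follows from the outer and inner bounds below. We then evaluate the two limits and identify cases in which mobility causes little loss.

### A. Outer Bound

**Theorem 2.** *In the binary model with a hidden eavesdropper, $\limsup_{L/d\to\infty}C_s\le V$. Moreover, if $\epsilon_0=\big(\frac{dK\ln K}{mL}\big)^{1/3}\le\frac12$, then in the binary and Gaussian models, respectively,*
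$$C_s\le\Gamma_b(B)+\frac{\log K}L+\epsilon_0+H_2(\epsilon_0),\tag{3}$$
$$C_s\le\hat\Gamma_g(P)+\frac{\log K}L+2H_2(\epsilon_0)+2\epsilon_0\log\Big(1+\frac P{\epsilon_0}\Big).\tag{4}$$

*Proof.* **Step 1: the search strategy.** Fix a code and $\epsilon\in(0,\frac12]$. We define the strategy epoch by epoch.

Consider an epoch of block $i$. Let $F$ be the view before it, and let $J$ be an independent uniform time in it. Let $p_F$ be the conditional law of $(S_i,X_J)$ given $F$. The inputs in this epoch do not depend on the eavesdropper's current position. Hence $p_F$ is determined by the code and by her rules for earlier epochs.

With probability $\epsilon$ she draws $T$ uniformly from $\mathcal T$. Otherwise she draws it from a law $\tau_F$, specified below. In either case, $T$ is conditionally independent of $S_i$ and of the epoch's inputs given $F$.

For a law $p(s,x)$, let $Z(T)$ be the output on the set $T$, and put
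$$\mathcal I(p)=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}I_p(S;Z(T)).$$
By data processing, the information about $S_i$ that she gains in the epoch, given $F$, is at least $\epsilon\,\mathcal I(p_F)$. By the chain rule, her expected gains over one block sum to at most $\log K$. Write $\langle\cdot\rangle$ for the average over a uniform epoch, over $F$, and over $S\sim p_F$. Then
$$\langle\mathcal I(p_F)\rangle\le\frac{d\log K}{\epsilon L}.\tag{5}$$

Under $p_F$, let $\bar\mu_s$ be the law of the output in direction $s$, and let $\mu_s$ be its law given $S=s$. Let $\delta_s$ be the distance between them. A uniform $T$ contains $s$ with probability $m/K$. Data processing and Pinsker's inequality give
$$\mathcal I(p_F)\ge\frac mK\sum_sp_F(s)D(\mu_s\|\bar\mu_s)\ge\frac{2m}{K\ln2}\sum_sp_F(s)\delta_s^2.$$
Together with (5), this yields
$$\langle\delta_S\rangle\le\epsilon_0\quad\text{when }\epsilon=\epsilon_0.\tag{6}$$

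**Step 2: the binary model.** Secrecy and Fano's inequality give
$$nR\le H(S^\ell,Y^n\mid E)+o(n)\le\ell\log K+\sum_tH(Y_t\mid E,S^\ell)+o(n).\tag{7}$$
In each term, keep only $(F,T_t,Z_t,S_i)$ in the conditioning. Averaging over the epoch and dropping $J$ from the conditioning gives
$$R\le\frac{\log K}L+\epsilon+\Big\langle\sum_T\tau_F(T)\,H_{p_F}\big(X(S)\mid X(T),S\big)\Big\rangle+o(1).\tag{8}$$

First let $\tau_F$ select a minimizer in $\Phi(p)=\min_TH_p(X(S)|X(T),S)$. Both $\Phi$ and $\mathcal I$ are continuous on a compact simplex, and $\Phi\le V$ wherever $\mathcal I=0$. For $\eta>0$, $\mathcal I$ is therefore bounded away from zero on $\{\Phi\ge V+\eta\}$. Since $\Phi\le1$, there is a constant $\Lambda=\Lambda(K,m,B,\eta)$ such that $\Phi\le V+\eta+\Lambda\mathcal I$ everywhere. By (5) and (8),
$$C_s\le V+\eta+\epsilon+\frac{\log K}L+\frac{\Lambda d\log K}{\epsilon L}.$$
Letting $L/d\to\infty$, and then $\eta,\epsilon\to0$, proves the first claim.

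For (3), take $\epsilon=\epsilon_0$ and let $\tau_F$ be given by Lemma 1 with $b_s=p_F(X(s)=1)$. These numbers sum to at most $B$. Since $H_2(u)\le H_2(v)+H_2(|u-v|)$,
$$H_{p_F}\big(X(s)\mid X(T),S=s\big)\le\mathbf 1\{s\notin T\}\,c_b(b_s)+H_2(\delta_s).$$
Substituting in (8) and using (6) and Jensen's inequality proves (3).

**Step 3: the Gaussian model.** Give the user and the eavesdropper the same noise sample whenever they occupy the same direction. The inputs are independent of these noises, so the laws of $(W,S^\ell,Y^n)$ and $(W,E)$ are unchanged. Hence
$$nR\le I(W;S^\ell,Y^n\mid E)+o(n)\le\ell\log K+I(X^n;Y^n\mid E,S^\ell)+o(n).$$

Given $(E,S^\ell)$, every $Y_t$ with $S_i\in T_t$ is known. The noises in the other outputs never affect $E$, so they remain i.i.d. $\mathcal{CN}(0,1)$ given $(X^n,E,S^\ell)$. Bound the joint differential entropy of these outputs by the sum of their entropies. Then reduce the conditioning to $(F,T_t,S_i)$ and average over $J$. With $g_s=h(\mu_s)-\log(\pi e)\ge0$, this gives
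$$R\le\frac{\log K}L+\epsilon\langle g_S\rangle+\big\langle\tau_F(\{T:S\notin T\})\,g_S\big\rangle+o(1).\tag{9}$$

Under $p_F$, let $b_s=\mathbb E|X(s)|^2$ and $a_s=\mathbb E[|X(s)|^2\mid S=s]$. The power constraint gives $\langle\sum_sb_s\rangle\le P$ and $\langle a_S\rangle\le P$.

Write $\mu_s=(1-\delta_s)\mu'+\delta_s\mu''$, where $(1-\delta_s)\mu'=\min\{\mu_s,\bar\mu_s\}$. The second moments of $\mu'$ and $\mu''$ are at most $(1+b_s)/(1-\delta_s)$ and $(1+a_s)/\delta_s$, respectively. Also,
$$h(\mu_s)\le H_2(\delta_s)+(1-\delta_s)h(\mu')+\delta_sh(\mu'').$$
The Gaussian maximum-entropy bound therefore gives
$$g_s\le c_g(b_s)+2H_2(\delta_s)+\delta_s\log(1+a_s).\tag{10}$$

Take $\epsilon=\epsilon_0$, and let $\tau_F$ be given by Lemma 1 for these $b_s$. The first term of (10) contributes at most $\langle\Gamma_g(\sum_sb_s)\rangle\le\hat\Gamma_g(P)$ to (9). By (6), the second contributes at most $2H_2(\epsilon_0)$. For the third, Jensen's inequality with weights $\delta_S$ gives
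$$\langle\delta_S\log(1+a_S)\rangle\le\langle\delta_S\rangle\log\Big(1+\frac P{\langle\delta_S\rangle}\Big)\le\epsilon_0\log\Big(1+\frac P{\epsilon_0}\Big).$$
Finally, $\langle g_S\rangle\le\log(1+P)\le\log(1+P/\epsilon_0)$. This proves (4). ∎

### B. Inner Bound

**Theorem 3.** *For every $d$, and without feedback from the eavesdropper, the binary model has $C_s\ge(1-K/L)V$ for $L>K$. The Gaussian model has $\liminf_{L\to\infty}C_s\ge\hat\Gamma_g(P)$, uniformly in $d$.*

*Proof.* We apply Lemma 2 to Algorithm 1.

> **Algorithm 1: JCAS scheme with decoys (one block)**
>
> **Sensing.** Illuminate the directions one at a time in a fixed order. Use one channel use per direction in the binary model, and $\lceil\sqrt L\rceil$ uses at amplitude $\sqrt P$ in the Gaussian model. Let $\hat S$ be the direction whose summed feedback has the largest real part. Let $N$ be the number of remaining uses.
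>
> **Binary transmission.** Let $p$ attain (1). Before the block, draw $A\sim p(s)$, and draw $\tilde X_1,\dots,\tilde X_N$ i.i.d. from $p(x|A)$. Put $U=(\tilde X_j(A))_{j\le N}$. Choose a permutation $\rho$ of $[K]$ uniformly subject to $\rho(\hat S)=A$. Send $X_j(s)=\tilde X_j(\rho(s))$.
>
> **Gaussian transmission.** Fix $m<\nu\le K$ and put $q=P/\nu$. Take a length-$N$ code for the scalar Gaussian channel with codeword energy at most $Nq$, rate $c_g(q)-o(1)$ and vanishing error. Choose a uniform $\nu$-set $\mathcal D$ containing $\hat S$. In each direction $s\in\mathcal D$, send the codeword of an independent uniform index $U_s$, where $U_{\hat S}=U$ is drawn before the block.

**Binary model.** Here $\hat S=S$ and the user receives $U$ exactly, so $\beta=0$. Since $S$ is uniform, $\rho$ is uniform and independent of $(A,\tilde X^N)$.

Condition on $\rho$. The sensing phase tells the eavesdropper nothing. Afterwards she observes $\tilde X_j(\tilde T_j)$, where $\tilde T_j=\rho(T_j)$. As $p$ is non-revealing, the law of this observation given her past does not depend on $A$. By induction, her view is independent of $A$. In particular, so is each $\tilde T_j$.

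Given $(A,\rho,E)$, the vectors $\tilde X_j$ are independent, and each has the law $p(x|A)$ conditioned on its observed coordinates. Therefore
$$H(U|E)\ge H(U\mid E,A,\rho)=\sum_{j=1}^N\sum_{T\in\mathcal T}\mathbb P(\tilde T_j=T)\,H_p\big(X(S)\mid X(T),S\big)\ge NV.$$
Lemma 2 with $N=L-K$ gives the claim.

**Gaussian model.** As $L\to\infty$, we have $N/L\to1$ and $\mathbb P(\hat S\ne S)\to0$. Fano's inequality gives $\beta=o(L)$.

By symmetry $\hat S$ is uniform. Given $\mathcal D$, it is uniform on $\mathcal D$ and independent of $(U_{\mathcal D},E)$, where $U_{\mathcal D}=(U_s)_{s\in\mathcal D}$. Thus
$$H(U|E)\ge H(U\mid E,\mathcal D,\hat S)\ge\frac1\nu H(U_{\mathcal D}\mid E,\mathcal D)=Nc_g(q)-\frac1\nu I(U_{\mathcal D};E\mid\mathcal D)-o(L).\tag{11}$$

It remains to show that the eavesdropper cannot gain by predicting which code symbols have high energy. Fix $\mathcal D$. She can simulate the sensing phase, and any direction outside $\mathcal D$, with private randomness. After granting her extra readings if necessary, we may assume that she reads exactly $m$ directions of $\mathcal D$ at each time. Fix her private randomness. Her $mN$ readings $O$ are then a deterministic function of the $\nu\times N$ array $Y'$ of noisy codewords.

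Let $Q$ be the law of an array with i.i.d. $\mathcal{CN}(0,1+q)$ entries. Under $Q$, the readings are i.i.d. whatever her strategy. Data processing, the energy constraint and Fano's inequality give
$$D(P_O\|Q_O)\le D(P_{Y'}\|Q)\le\sum_{s\in\mathcal D}\big[Nc_g(q)-I(U_s;Y'(s))\big]=o(L).$$
Let $w(1+q)$ be the mean energy of a reading. Then $h(O)\le mN\log(\pi e\,w(1+q))$, which implies
$$D(P_O\|Q_O)\ge mN\big[(w-1)\log e-\log w\big].$$
Hence $w\to1$, uniformly over strategies. Each reading contains fresh noise, so
$$I(U_{\mathcal D};O)=h(O)-mN\log(\pi e)\le mNc_g(q)+o(L).$$
By (11), we may take $\alpha=L(1-m/\nu)c_g(q)-o(L)$. Lemma 2 gives $\liminf C_s\ge\Gamma_g(P)$.

Finally, concatenate two codes with independent messages and different powers. The total leakage is $I(W_1;E_1)+I(W_2;E_2|E_1)$. For each value of $E_1$, the eavesdropper's continuation is a strategy against the second code. Time sharing therefore preserves secrecy, and it yields $\hat\Gamma_g(P)$. ∎

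### C. Evaluation of the Limits

**Theorem 4.**

*(a) For $B=1$,*
$$V=\max_{m<\nu\le K}\ \max_{0\le u\le1/\nu}\Big(1-\frac m\nu\Big)(1-mu)\,H_2\Big(\frac u{1-mu}\Big).\tag{12}$$

*(b) If $K\ge2B$, then $\Gamma_b(B)$ is attained at some $\nu\ge2B$, and*
$$0\le\Gamma_b(B)-V\le\frac{m\log e}{\nu(\nu-1)}\le\frac{\log e}{2B}.$$
*In particular, if $B\to\infty$, $K/B\to\infty$ and $m/B\to\kappa<\infty$, then $V\to\max_{0\le u\le1/2}(1-\kappa u)H_2(u)$.*

*(c) Fix $m$. If $K\ge2m$, then $\hat\Gamma_g(P)\sim\frac{P\log e}{4m}$ as $P\to0$. If $P\to\infty$ with $K\ge m\ln P+1$, then*
$$\hat\Gamma_g(P)=\log P-\log(e\,m\ln P)+o(1).$$

*Proof.* (a) Let $v$ be the right side of (12). To attain it, take $S$ uniform on $[\nu]$. Independently, let $X$ illuminate each single direction of $[\nu]$ with probability $u$, and no direction otherwise. The minimum in (1) is attained at any $T\subset[\nu]$, which gives the expression in (12).

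Conversely, a law on $\mathcal X_1$ is determined by its marginals. A non-revealing $X$ is therefore independent of $S$. Relabel the directions so that $q_s=\mathbb P(X(s)=1)$ is nonincreasing, and write $q(T)=\sum_{t\in T}q_t$. It suffices to find a random $T$ for which the average of $H(X(s)|X(T))$ is at most $v$ for every $s$.

Let $\varphi(u,y)=(1-y)c_b(u/(1-y))$, with $\varphi(u,1)=0$. This function is jointly concave, nondecreasing in $u$ and nonincreasing in $y$. For $s\notin T$, we have $H(X(s)|X(T))\le\varphi(q_s,q(T))$. Also,
$$(1-m/k)\,\varphi(u,mu)\le v\qquad(m<k\le K,\ u\le1/k).\tag{13}$$
For $u\le1/(m+2)$ this is the definition of $v$. For larger $u$, the left side decreases in $u$.

Put $M_k=q_1+\dots+q_k$. For $k>m$, define
$$f_k(u)=\varphi\Big(u,\frac{m(M_k-u)}{k-1}\Big),$$
which is concave and nondecreasing on $[0,M_k]$. Let $\nu$ be the largest $k$ with $f_k(q_k)>v$. If there is none, put $\nu=m$ and $T=[m]$, so that the entropy is zero for $s\le\nu$.

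Suppose $\nu>m$. Concavity and (13) give
$$\sum_{s\le\nu}\frac1{f_\nu(q_s)}\ge\frac{\nu}{f_\nu(M_\nu/\nu)}\ge\frac{\nu-m}v.$$
Thus, for some $0<\lambda\le v$, the numbers $\sigma_s=1-\lambda/f_\nu(q_s)$, $s\le\nu$, sum to $m$. They lie in $(0,1)$ and are nonincreasing.

Draw $T\subset[\nu]$ from the maximum-entropy law with these inclusion probabilities. This law has the form $\mathbb P(T)\propto\prod_{t\in T}w_t$ with positive weights [19]. The difference $\mathbb P(t\in T)-\mathbb P(t'\in T)$ is a positive multiple of $w_t-w_{t'}$. After conditioning on the exclusion of a third direction, it is a nonnegative multiple. So the inclusion probabilities are ordered like the $q_t$ in both cases. Chebyshev's sum inequality gives
$$\mathbb E\,q(T)\ge\frac{mM_\nu}\nu,\qquad\mathbb E[q(T)\mid s\notin T]\ge\frac{m(M_\nu-q_s)}{\nu-1}\quad(s\le\nu).$$
By Jensen's inequality, the average entropy for $s\le\nu$ is at most $(1-\sigma_s)f_\nu(q_s)=\lambda\le v$.

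For $s>\nu$, including the case $\nu=m$, it is at most
$$\varphi(q_{\nu+1},mM_\nu/\nu)=f_{\nu+1}(q_{\nu+1})\le v.$$

(b) The inequality $V\le\Gamma_b(B)$ follows from (3) and Theorem 3. The expression in (2) increases in $\nu$ for $\nu\le2B$, so there is a maximizer $\nu\ge2B$.

Take $S$ uniform on $[\nu]$. Independently, let $X$ indicate a uniform $B$-subset of $[\nu]$, and put $u=B/\nu$. The minimum in (1) is attained at any $T\subset[\nu]$. For $s\in[\nu]\setminus T$, it equals
$$(1-m/\nu)\big[H_2(u)-I(X(s);X(T))\big].\tag{14}$$
The number of ones in $X(T)$ is hypergeometric. Hence $r=\mathbb P(X(s)=1|X(T))$ has mean $u$ and variance $mu(1-u)/((\nu-m)(\nu-1))$. Bounding relative entropy by the $\chi^2$ divergence gives
$$I(X(s);X(T))\le\frac{\operatorname{Var}(r)\log e}{u(1-u)}=\frac{m\log e}{(\nu-m)(\nu-1)}.$$
This proves the gap. The limit follows because the values $B/\nu$ become dense in the part of $[0,\frac12]$ where $1-\kappa u>0$.

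(c) At low SNR, $(1-m/\nu)/\nu\le1/(4m)$ gives a linear upper bound on $\Gamma_g$, and hence on $\hat\Gamma_g$. The choice $\nu=2m$ matches it to first order.

At high SNR, the choice $\nu=\lceil m\ln P\rceil$ gives the lower bound. For the upper bound, work in nats and put $w=1-m/\nu$. If $\nu\ge P$, then $w\ln(1+x/\nu)\le x/P$ for all $x\ge0$. If $\nu<P$, the tangent of the logarithm at $wP/\nu$ gives
$$w\ln(1+x/\nu)\le w\ln(P/\nu)+(\nu+x)/P-w.$$
All these bounds have slope $1/P$ in $x$, so their maximum is an affine majorant of $\Gamma_g$. At $x=P$, it equals the larger of $1$ and
$$\max_{m<\nu<P}\Big[\ln\frac P\nu-\frac m\nu\Big(\ln\frac P\nu-1\Big)+\frac\nu P\Big].$$
For $\nu>(\ln P)^2$, the bracket is at most $\ln P-2\ln\ln P+2$, which is eventually below the claimed value. For smaller $\nu$, it is at most $\ln P-\ln\nu-m\theta/\nu+o(1)$, where $\theta=\ln P-2\ln\ln P-1$. The result follows from $\ln\nu+m\theta/\nu\ge\ln(m\theta)+1$. ∎

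### D. Short Blocks and Sensing of the Eavesdropper

**Theorem 5.** *In the binary model, $C_s\le1-\frac mK+\frac{\log K}L$ whether the eavesdropper is hidden or tracked. Moreover, for every $B\ge1$:*

*(a) if $L>K$, then $C_s\ge\big(1-\frac KL\big)\big(1-\frac{mL}{dK}\big)$;*

*(b) if she is tracked and $d>K+1$, then $C_s\ge\big(1-\frac mK\big)\big(1-\frac{K+1}d\big)$.*

*Proof.* For the upper bound, let her stay on one fixed set. She then knows $Y_t$ whenever $S_i$ lies in that set, which has probability $m/K$. The bound follows from (7), which holds for any feedback.

(a) After the sensing phase, send $L-K$ independent uniform bits $U$ in direction $S$ only. Until she covers $S$, the eavesdropper sees only the sensing pattern and zeros. The path she follows on these observations is independent of $S$ and visits at most $mL/d$ directions. If it misses $S$, she learns nothing about $U$. Hence $H(U|E)\ge(L-K)(1-mL/(dK))$, and Lemma 2 applies with $\beta=0$.

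(b) Begin every epoch with the sensing phase, which now reveals both $S_i$ and $T$. If $S_i\in T$, stay silent for the rest of the epoch. Otherwise send a marker $1$ and the next $d-K-1$ message bits in direction $S_i$ only.

The eavesdropper sees only the sensing pattern and zeros, so $E$ is independent of $(W,S^\ell)$. Given her path, the fractions of usable epochs in different blocks are independent, each with mean $1-m/K$. By Chebyshev's inequality, every rate below the stated one is delivered with vanishing error, uniformly over her strategies. ∎

Taking $d=L$ in (a) shows that a stationary eavesdropper leaves a long-block secrecy capacity of $1-m/K$. Against a hidden mobile one, the capacity is close to 1 for $K\ll L\ll dK/m$. By (3), it is at most about $\Gamma_b(B)$ once $L\gg dK\ln K/m$. Thus, when $d\gg m$, the block length at which the loss sets in is determined up to a factor of order $\ln K$.

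## IV. Numerical Examples

We take $K=32$ and $m=1$, as in [1]. For $B=1$, (12) is maximized by $\nu=5$ and $u=1/5$, so
$$V=\tfrac{16}{25}H_2(\tfrac14)\approx0.5192.$$
The user is hidden among four decoys. For $B\ge2$, the table gives the lower bound (14) and the upper bound $\Gamma_b(B)$, in bits per channel use.

| $B$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| Directions $\nu$ used in (14) | 6 | 9 | 17 | 32 |
| Lower bound on $V$ | 0.739 | 0.870 | 0.936 | 0.968 |
| Upper bound on $V$ | 0.777 | 0.881 | 0.939 | 0.969 |

Against a stationary eavesdropper, the long-block limit is $31/32\approx0.969$ for every $B$. Against a hidden mobile one, a single-beam BS loses almost half of this rate. It can recover the loss by adding beams or, if she is slow, by sensing her.

In the Gaussian model at $P=100$, four equal-power beams are optimal. They give $\frac34\log26\approx3.53$ bits, compared with $\log101\approx6.66$ bits for an aligned beam without secrecy.

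## V. Conclusion

We determined the long-block secrecy capacity of binary and Gaussian beampointing channels against a hidden eavesdropper who searches for the beam. She can gain at most $\log K$ bits per block about the user's direction. Her own exploration therefore forces every code to be almost non-revealing in most epochs. Decoy beams achieve the best rate under this restriction. In the binary model, sensing a slow eavesdropper lifts the restriction.

The exact capacity at finite $L$ remains open, as does an exact closed form of (1) for general $B\ge2$. So does the Gaussian problem with sidelobes or with an eavesdropper less noisy than the user.
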